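# Covariance Stabilization with a State-Dependent Mean: Asymptotically Sharp Margins for a Class of Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discrete-time linear systems whose state matrix is the sum of an i.i.d., zero-mean, square-integrable noise and a mean lying in a polytope. Covariance-based conditions certify such systems when the mean is constant or follows a deterministic sequence. We show that the certificate can fail when the mean depends on the state, and we quantify the worst-case ratio between the two mean-square growth rates. In dimension $n$ with $L$ vertices, this ratio equals $\max_{d\ge1}\min(n,L^d)^{1/(d+1)}$ up to universal constants. Its supremum over $L$ is asymptotic to $\sqrt n$, whereas quadratic Lyapunov arguments only give $n$. Its supremum over $n$ depends on the noise law. It is exactly $L$ for arbitrary laws, asymptotic to $(2/e)\ln L/\ln\ln L$ for Gaussian laws, and asymptotic to $\sqrt{2\ln L}$ for i.i.d. Gaussian entries. These results give decay rates under which S-variable covariance conditions with a common Lyapunov matrix remain valid for state-dependent means. A planar example shows that some margin is necessary.

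## 1. Introduction

Many uncertain systems combine random fluctuations of the parameters with imperfect knowledge of their mean values. In Stochastic Model Predictive Control (SMPC), such systems are conveniently handled through the state covariance, which obeys a deterministic recursion (Moussa and Fiacchini, 2025). Moussa and Peaucelle (2025) considered i.i.d. parametric noise around a constant unknown mean in a polytope. They stabilized the covariance recursion by means of Linear Matrix Inequalities (LMIs), using the S-variable approach of Ebihara et al. (2015). Their model is a random polytope in the sense of Hosoe et al. (2018), with the particular feature that all vertices share the same noise. For a known mean, the equivalence between covariance stability and mean-square stability is established in Moussa et al. (2026).

Polytopes are also commonly used to enclose nonlinearities, in which case the parameter is a function of the state. This causes no difficulty for deterministic systems, where stability under all parameter sequences covers the sequences generated by the state. It is natural to ask whether the same holds for covariance stabilization and, if it does not, how large a stability margin restores the guarantee.

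Existing moment-based results for time-varying parameters leave this question aside. Ito and Fujimoto (2022) reduce robust mean-square stability to the stability of a deterministic polytopic system. They assume that the random matrices are independent conditionally on the whole parameter sequence, which in general excludes state dependence. Zacchia Lun et al. (2019) give a joint spectral radius criterion for Markov jump systems with time-varying transition probabilities. Chitour et al. (2021) compare deterministic and Markovian switching without parametric noise. Causal selections are part of the theory of stochastic difference inclusions (Teel et al., 2012), which is concerned with qualitative stability properties.

The ratio studied here is analogous to the adaptivity gap of stochastic optimization (Dean et al., 2008). To our knowledge, it has not been considered for mean-square growth rates. The best bound that we can extract from earlier work is $\min(n,L)$, see Section 3.

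This paper makes three contributions. First, the worst-case ratio is determined up to a factor of eight for every $n,L\ge2$. Second, its exact asymptotics are obtained for three classes of noise, as summarized in Table 1. Third, the ratio is turned into a decay requirement for the S-variable condition, and this requirement is shown to be asymptotically unimprovable for i.i.d. Gaussian entries.

| Noise matrix | Dimension $n$, any $L$ | $L$ vertices, any $n$ |
|---|---|---|
| Square integrable | $\sim\sqrt n$ | $=L$ |
| Jointly Gaussian entries | $\sim\sqrt n$ | $\sim\dfrac2e\,\dfrac{\ln L}{\ln\ln L}$ |
| I.i.d. Gaussian entries | $\sim\sqrt n$ | $\sim\sqrt{2\ln L}$ |

*Table 1. Worst-case ratio between the causal and deterministic growth rates.*

Section 2 defines the two rates, and Section 3 collects the background. Section 4 proves the bounds on their ratio. Section 5 applies them to LMI-based design, Section 6 gives an explicit example, and Section 7 concludes.

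### 1.1 Notation

The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$. Canonical basis vectors are written $e_j$, $\otimes$ is the Kronecker product, $\mathrm{vec}$ stacks columns, and $\{Q\}^{\mathcal S}=Q+Q^T$. The unit simplex of $\mathbb R^L$ is $\mathbf E^L$. For $\mathbf i=(i_1,\dots,i_d)$, we set $F_{\mathbf i}=F_{i_d}\cdots F_{i_1}$, the empty product being $I_n$. The relation $a\sim b$ means $a/b\to1$. The letter $g$ denotes a standard Gaussian variable or vector, and for scalar $g$,
$$m_p=\mathbb E|g|^{2p}=2^p\,\Gamma(p+\tfrac12)/\sqrt\pi .$$

## 2. Problem statement

We study the system of Moussa and Peaucelle (2025), with a parameter that may now vary:
$$x_{k+1}=\big(A(\theta_k)+\bar A(\xi_k)\big)x_k+B(\theta_k)u_k+w_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $x_0$ is deterministic, $\theta_k\in\mathbf E^L$, and $(A(\theta),B(\theta))=\sum_i\theta^{(i)}(A^{(i)},B^{(i)})$.

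**Assumption 1.** The process $\xi$ is i.i.d., and $\bar A_k=\bar A(\xi_k)$ has zero mean and square-integrable entries.

Let $u_k=Kx_k$, $F_i=A^{(i)}+B^{(i)}K$ and $F(\theta)=\sum_i\theta^{(i)}F_i$. The homogeneous part of the closed loop is
$$x_{k+1}=\big(F(\theta_k)+\bar A_k\big)x_k. \tag{2}$$

**Definition 1.** The process $\theta$ is *causal* if there is a filtration $(\mathcal G_k)$ such that $\theta_k$ is $\mathcal G_k$-measurable, while $\xi_k$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$.

A causal parameter may depend on the current and past states, but not on the current noise. Let $J_k^{\rm d}$ be the supremum of $\mathbb E\|x_k\|^2$ along (2), over unit vectors $x_0$ and deterministic sequences $\theta$. Let $J_k^{\rm c}$ be the same supremum over causal processes. The two growth rates are
$$\rho_{\rm d}=\lim_{k\to\infty}(J_k^{\rm d})^{1/k},\qquad \rho_{\rm c}=\lim_{k\to\infty}(J_k^{\rm c})^{1/k}.$$
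Clearly $\rho_{\rm d}\le\rho_{\rm c}$, with equality when $\bar A_k=0$.

**Definition 2.** The *margin* $\kappa(n,L)$ is the smallest constant such that $\rho_{\rm c}\le\kappa(n,L)\,\rho_{\rm d}$ for all systems (2) that satisfy Assumption 1, have dimension at most $n$, and have at most $L$ vertices. The margin $\kappa_{\rm G}$ is defined likewise for noise with jointly Gaussian entries, and $\kappa_{\rm I}$ for noise with i.i.d. entries $\mathcal N(0,\sigma^2)$. An argument $\infty$ stands for the supremum over that argument.

One has $\kappa_{\rm I}\le\kappa_{\rm G}\le\kappa$. The objective is to determine these margins for $n,L\ge2$.

## 3. Related background

Introduce the operators
$$\mathcal C(Q)=\mathbb E[\bar A_0^TQ\bar A_0],\qquad \mathcal M_i(Q)=F_i^TQF_i+\mathcal C(Q).$$
After vectorization, $\mathcal M_i$ is the transpose of the matrix $M_i=F_i\otimes F_i+C_p^A$ of the covariance recursion, where $C_p^A=\mathbb E[\bar A_0\otimes\bar A_0]$. The following facts rely on standard arguments.

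**Proposition 1.** Both limits $\rho_{\rm d}$ and $\rho_{\rm c}$ exist, and $J_k^{\rm d}$ and $J_k^{\rm c}$ are attained with vertex-valued parameters. Moreover,
$$J_k^{\rm d}=\max_{i_1,\dots,i_k}\|\mathcal M_{i_1}\cdots\mathcal M_{i_k}(I_n)\|, \tag{3}$$
and $\rho_{\rm d}$ is the joint spectral radius of $M_1,\dots,M_L$.

*Proof.* For a deterministic sequence, $\mathbb E\|x_k\|^2$ is convex in each $\theta_t$. It is therefore maximal at vertices, which gives (3). A product of the $\mathcal M_i$ has the form $Q\mapsto\mathbb E[\Psi^TQ\Psi]$. By the Cauchy–Schwarz inequality, its norm induced by the spectral norm is attained at $Q=I_n$. Hence (3) yields the joint spectral radius.

Next, set $V_0(x)=\|x\|^2$ and $V_{k+1}(x)=\max_i\mathbb EV_k((F_i+\bar A_0)x)$. These functions are convex and homogeneous of degree two. By induction, every causal parameter satisfies
$$\mathbb E\big[\|x_{t+k}\|^2\mid\mathcal G_t\big]\le V_k(x_t), \tag{4}$$
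with equality if a maximizing vertex is selected at each step. Thus $J_k^{\rm c}=\max_{\|x\|=1}V_k(x)$ and $J^{\rm c}_{t+k}\le J_t^{\rm c}J_k^{\rm c}$, so the limit exists. ∎

**Remark 1.** Suppose that $\rho_{\rm c}<1$, and that $w_k$ is $\mathcal G_{k+1}$-measurable with bounded second moments. Then the closed loop (1) has bounded second moments for every causal parameter. This follows by applying (4) to the response to each $w_t$ and using Minkowski's inequality, since $\sum_k(J_k^{\rm c})^{1/2}<\infty$.

The usual way to handle causal parameters is a common quadratic Lyapunov function. Let $\rho_{\rm q}$ be the infimum of the numbers $\lambda$ for which some $P\succ0$ satisfies $\mathcal M_i(P)\preceq\lambda P$ for all $i$. Then
$$\rho_{\rm c}\le\rho_{\rm q}\le\min(n,L)\,\rho_{\rm d}. \tag{5}$$
The second inequality comes from joint spectral radius estimates for cone-preserving operators. The factor $L$ is due to Blondel and Nesterov (2005), and the factor $n$ to Protasov et al. (2010).

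When $L$ is unrestricted, the factor $n$ between $\rho_{\rm q}$ and $\rho_{\rm d}$ is optimal even without noise (Ando and Shih, 1998). A better bound on $\kappa(n,\infty)$ therefore cannot be obtained through $\rho_{\rm q}$. The proofs below do not use (5).

## 4. Characterization of the margins

Multiplying all $F_i$ and $\bar A_k$ by $c>0$ multiplies both rates by $c^2$ and preserves the three noise classes. To bound a margin by a number $b$, it therefore suffices to prove that $\rho_{\rm d}<1$ implies $\rho_{\rm c}\le b$. In all proofs of upper bounds, we assume that $\rho_{\rm d}<1$, that $\|x_0\|=1$, and that the causal parameter selects a vertex $i_t$ at each time $t$.

### 4.1 Separating the mean from the noise

The first lemma provides a set of quadratic forms that is invariant under the mean and under the noise separately. Its second part uses the extremal ellipsoid argument of John (1948).

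**Lemma 1.** If $\rho_{\rm d}<1$, there is a compact convex set $\mathcal Q$ of positive semidefinite matrices, containing $I_n$, with the following properties.

(a) For all $Q\in\mathcal Q$ and all $i$, one has $F_i^TQF_i\in\mathcal Q$ and $\mathcal C(Q)\in\mathcal Q$.

(b) For any $Q_1,\dots,Q_D\in\mathcal Q$, some $P\in\mathcal Q$ satisfies $Q_j\preceq\min(n,D)P$ for all $j$.

*Proof.* Consider the images of $I_n$ under all finite compositions of $\mathcal C$ and of the maps $Q\mapsto F_i^TQF_i$. Each of these maps preserves the semidefinite order and is dominated by some $\mathcal M_i$ on positive semidefinite matrices. By (3), the images are bounded. Their closed convex hull $\mathcal Q$ satisfies (a).

In (b), the average of the $Q_j$ gives the factor $D$. For the factor $n$, let $P$ maximize the determinant on $\mathcal Q$, so that $P\succ0$. For $Q\in\mathcal Q$, the derivative of $\ln\det(P+t(Q-P))$ at $t=0$ is nonpositive. Hence $\mathrm{tr}(P^{-1}Q)\le n$, which implies $Q\preceq nP$. ∎

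Write $\beta=\max_{Q\in\mathcal Q}\|Q\|$. For a word $s=s_0\cdots s_{k-1}$ in the letters $\mathsf F$ and $\mathsf A$, define $y_0^s=x_0$ and
$$y^s_{t+1}=\begin{cases}F_{i_t}y_t^s&\text{if }s_t=\mathsf F,\\ \bar A_ty_t^s&\text{if }s_t=\mathsf A.\end{cases}$$
The indices $i_t$ are those of the original trajectory, so $y_t^s$ is $\mathcal G_t$-measurable. Expanding the product in (2) gives $x_k=\sum_sy_k^s$, and therefore
$$\big(\mathbb E\|x_k\|^2\big)^{1/2}\le\sum_s\big(\mathbb E\|y_k^s\|^2\big)^{1/2}. \tag{6}$$
Each word has a unique factorization into an initial run followed by blocks:
$$s=\mathsf F^{d_0}\,(\mathsf A\mathsf F^{d_1})\cdots(\mathsf A\mathsf F^{d_r}),\qquad r\ge0,\ d_j\ge0. \tag{7}$$

**Lemma 2.** Let $b_d\ge0$ and $z\ge1$ satisfy $\sum_{d\ge0}\sqrt{b_d}\,z^{-d-1}\le1$. Suppose that
$$\mathbb E\|y_k^s\|^2\le\beta\prod_{j=1}^rb_{d_j} \tag{8}$$
for all words (7), all unit $x_0$ and all causal vertex selections. Then $\rho_{\rm c}\le z^2$.

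*Proof.* Let $R_t$ be the sum of $\prod_j\sqrt{b_{d_j}}$ over all sequences of blocks of total length $t$. Then $R_0=1$ and $R_t=\sum_{d<t}\sqrt{b_d}\,R_{t-d-1}$, so $R_t\le z^t$ by induction. By (6), $(J_k^{\rm c})^{1/2}\le\sqrt\beta\sum_{t\le k}R_t\le\sqrt\beta\,(k+1)z^k$. ∎

### 4.2 Arbitrary noise laws

**Theorem 1.** For $n,L\ge2$, let $h=\max_{d\ge1}\min(n,L^d)^{1/(d+1)}$, where $d$ is an integer. Then
$$\tfrac12h\le\kappa(n,L)\le4h. \tag{9}$$
Furthermore,
$$\sqrt{n-1}\le\kappa(n,\infty)\le(1+n^{1/4})^2,\qquad \kappa(\infty,L)=L. \tag{10}$$

*Proof. Upper bounds.* Fix a word and omit it from the notation. Consider a block $\mathsf A\mathsf F^d$ starting at time $t$, and a deterministic $Q\in\mathcal Q$. The $L^d$ matrices $F_{\mathbf i}^TQF_{\mathbf i}$, with $\mathbf i$ of length $d$, belong to $\mathcal Q$. By Lemma 1(b), they are all dominated by $b_dP$, where $b_d=\min(n,L^d)$ and $P\in\mathcal Q$ is deterministic. Whichever vertices are selected during the block,
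$$y_{t+d+1}^TQy_{t+d+1}\le b_d\,y_t^T\bar A_t^TP\bar A_ty_t .$$
Since $\bar A_t$ is independent of $y_t$,
$$\mathbb E[y_{t+d+1}^TQy_{t+d+1}]\le b_d\,\mathbb E[y_t^T\mathcal C(P)y_t],\qquad \mathcal C(P)\in\mathcal Q.$$
Start from $Q=I_n$ at time $k$ and apply this inequality backwards to all blocks. The initial run contributes at most $\beta$, by Lemma 1(a). This proves (8).

Since $b_d\le h^{d+1}$ for all $d\ge0$, Lemma 2 applies with $z=2\sqrt h$. Since $b_0=1$ and $b_d\le n$, it also applies with $z=1+n^{1/4}$, for which
$$\frac1z+\frac{\sqrt n}{z(z-1)}=1.$$
Finally, $\mathbb E[x_{t+1}^TQx_{t+1}]\le\sum_i\mathbb E[x_t^T\mathcal M_i(Q)x_t]$ for $Q\succeq0$. Iterating gives $J_k^{\rm c}\le L^kJ_k^{\rm d}$, so $\kappa(\infty,L)\le L$.

*Lower bounds.* Fix $d\ge1$ and $1\le D\le L^d$. Index the basis of the state space by the nodes
$$(\ell,v),\qquad 0\le\ell\le d,\quad 0\le v\le\lfloor(D-1)/L^\ell\rfloor .$$
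These nodes form a tree with $D$ leaves $(0,v)$ and root $(d,0)$. The dimension is at most $2D+d-1$. Define
$$F_ie_{(\ell,v)}=\begin{cases}e_{(\ell+1,\lfloor v/L\rfloor)}&\text{if }\ell<d\text{ and }v\equiv i-1 \pmod L,\\0&\text{otherwise.}\end{cases} \tag{11}$$
A product of $d$ such matrices maps leaf $v$ to the root if its indices spell the base-$L$ digits of $v$, and to zero otherwise. Let $\bar A_k=\varepsilon_k\,e_{(0,Z_k)}e_{(d,0)}^T$, where $Z_k$ is uniform on $\{0,\dots,D-1\}$ and $\varepsilon_k$ is an independent symmetric sign.

Start from a basis vector. The state is then always zero or a signed basis vector. A state-dependent selection can always choose the vertex that keeps it nonzero, so $\rho_{\rm c}\ge1$. Under a deterministic vertex sequence, each cycle of $d+1$ steps from the root is survived with conditional probability at most $1/D$. By linearity in $x_0$, this gives $\rho_{\rm d}\le D^{-1/(d+1)}$. Any margin valid for this system is thus at least $D^{1/(d+1)}$.

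The choice $d=1$, $D=n-1\le L$ has dimension $n$ and gives $\sqrt{n-1}$. The choice $D=L^d$ with $d\to\infty$ gives $L$. This completes the proof of (10).

For (9), let $d$ attain the maximum defining $h$. Then $L^{d-1}<n$, since otherwise $d-1$ would give a larger value. Hence $n\ge d+1$. Take $D=\min(L^d,\lfloor(n-d+1)/2\rfloor)\ge1$, so that the dimension is at most $n$. Since
$$\Big\lfloor\frac{n-d+1}2\Big\rfloor\ge\frac{n-d}2\ge\frac n{2(d+1)}\ge\frac n{2^{d+1}},$$
we obtain $D^{1/(d+1)}\ge h/2$. ∎

**Remark 2.** The square root in (10) is specific to polytopes whose vertices share the same noise. For a general random polytope, take the vertices $\varepsilon_ke_{Z_k}e_i^T$, $i=1,\dots,D$, where $D=\min(n,L)$ and $Z_k$ is uniform on $\{1,\dots,D\}$. The survival argument gives $\rho_{\rm d}\le1/D$ and $\rho_{\rm c}\ge1$, so the ratio reaches $\min(n,L)$. Such vertices exploit the previous noise and create new noise in a single step. In the expansion (6), these two actions take separate steps.

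### 4.3 Gaussian noise

The rate $\rho_{\rm d}$ depends on the noise only through $C_p^A$, but the margin depends on its law. The function $p\mapsto m_p$ increases continuously from $1$ to $\infty$ on $[1,\infty)$. Let $p_L>1$ solve $m_{p_L}=L$, and set $\gamma_L=L^{1/p_L}$.

**Theorem 2.** For every $L\ge2$,
$$\gamma_L\le\kappa_{\rm G}(\infty,L)\le\inf_{p\ge1}\big(L^{1/(2p)}+m_p^{1/(2p)}\big)^2\le4\gamma_L. \tag{12}$$
As $L\to\infty$,
$$\kappa_{\rm G}(\infty,L)\sim\frac2e\,\frac{\ln L}{\ln\ln L}. \tag{13}$$

*Proof. Upper bound.* The squared norm of a centered Gaussian vector $y$ has the law of $\sum_j\lambda_jg_j^2$ with $\lambda_j\ge0$. Minkowski's inequality gives
$$\mathbb E\|y\|^{2p}\le m_p\big(\mathbb E\|y\|^2\big)^p,\qquad p\ge1. \tag{14}$$
Fix a word and set $\phi_t=\sup_{Q\in\mathcal Q}\mathbb E[(y_t^TQy_t)^p]$, so that $\phi_0\le\beta^p$.

At a letter $\mathsf F$, we bound the selected term by the sum over all vertices, as in Blondel and Nesterov (2005). By Lemma 1(a), $\phi_{t+1}\le L\phi_t$. At a letter $\mathsf A$, we apply (14) to $Q^{1/2}\bar A_ty_t$ conditionally on $\mathcal G_t$. Since $\mathcal C(Q)\in\mathcal Q$, this gives $\phi_{t+1}\le m_p\phi_t$.

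A word with $r$ letters $\mathsf A$ therefore satisfies
$$\big(\mathbb E\|y_k\|^2\big)^{1/2}\le\phi_k^{1/(2p)}\le\sqrt\beta\;m_p^{r/(2p)}L^{(k-r)/(2p)}.$$
Summing in (6) with the binomial formula proves the middle inequality of (12). Taking $p=p_L$ proves the last one.

*Lower bound.* Take the tree (11) with $D=L^d$, and fix $j\ge1$. For each leaf $v$, add new basis vectors $f_{v,1},\dots,f_{v,j-1}$, on which all $F_i$ vanish. Put $f_{v,0}=e_{(d,0)}$ and $f_{v,j}=e_{(0,v)}$. Let each $\bar A_k$ have the law of
$$\sum_{v=0}^{D-1}\sum_{t=1}^jg_{v,t}\,f_{v,t}f_{v,t-1}^T,$$
where the $g_{v,t}$ are independent standard Gaussian variables.

Starting from the root, the state after $j$ steps is $\sum_vG_ve_{(0,v)}$, whatever the parameter. The $G_v$ are independent, and each is a product of $j$ independent standard Gaussian variables. The next $d$ vertices select one leaf $v$ and lead to the state $G_ve_{(d,0)}$.

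Every basis vector reaches a multiple of the root within $j+d$ steps. Since $\mathbb EG_v^2=1$, it follows that $\rho_{\rm d}=1$. A causal parameter can select the largest $|G_v|$ in each cycle, and the cycles are independent. Hence
$$\rho_{\rm c}^{\,j+d}\ge\mathbb E\max_vG_v^2. \tag{15}$$

The logarithmic moment generating function of $\ln g^2$ is $\Lambda(p)=\ln m_p$, which is finite for $p>-1/2$. Let $\alpha=\Lambda'(p_L)$. Convexity gives $p_L\alpha\ge\ln L>0$. By Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2), the probability $\pi_j=\mathbb P(G_v^2\ge e^{j\alpha})$ satisfies
$$\lim_{j\to\infty}\tfrac1j\ln(1/\pi_j)=p_L\alpha-\ln L .$$
Choose $d=\lceil\ln(1/\pi_j)/\ln L\rceil$. Then $D\pi_j\ge1$, so the right-hand side of (15) is at least $(1-e^{-1})e^{j\alpha}$. Moreover, $(j+d)/j\to p_L\alpha/\ln L$. Letting $j\to\infty$ gives $\ln\kappa_{\rm G}(\infty,L)\ge(\ln L)/p_L$.

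*Asymptotics.* Stirling's formula gives $m_p^{1/p}\sim2p/e$. Hence $p_L\ln p_L\sim\ln L$, and so $p_L\sim\ln L/\ln\ln L$. Thus $\gamma_L=m_{p_L}^{1/p_L}$ is asymptotic to the right-hand side of (13).

In the upper bound, fix $\epsilon>0$ and take $p=(1+\epsilon)\ln L/\ln\ln L$. Then $L^{1/p}=(\ln L)^{1/(1+\epsilon)}=o(p)$, so the bound is asymptotic to $2p/e$. Letting $\epsilon\to0$ proves (13). ∎

**Remark 3.** The improvement is already large at moderate sizes. Since $m_5=945$, a polytope with $945$ vertices has $3.93\le\kappa_{\rm G}(\infty,945)\le15.75$, whereas $\kappa(\infty,945)=945$.

### 4.4 Noise with i.i.d. Gaussian entries

**Theorem 3.** For $n,L\ge2$, let $\mu=\ln(2L^2)$ and $q=\min(n-1,\lfloor\log_2L\rfloor)$. Then
$$\sqrt{2q/\pi}\le\kappa_{\rm I}(n,L)\le\min\Big\{(1+n^{1/4})^2,\ \big(\tfrac32+\mu^{1/4}\big)^2\Big\}. \tag{16}$$
In particular, $\kappa_{\rm I}(n,L)$ is within universal constant factors of $\sqrt{\min(n,\ln L)}$. Moreover, $\kappa_{\rm I}(n,\infty)\ge\sqrt{n-1}$, and $\kappa_{\rm I}(\infty,L)\sim\sqrt{2\ln L}$ as $L\to\infty$.

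*Proof. Upper bound.* The first term of the minimum comes from Theorem 1. For the second, note that $\mathcal C(Q)=\sigma^2\mathrm{tr}(Q)I_n$. The map $Q\mapsto\mathcal C(F_{\mathbf i}^TQF_{\mathbf i})$ preserves the bounded set $\mathcal Q$ and multiplies $I_n$ by $\sigma^2\|F_{\mathbf i}\|_{\rm F}^2$. Hence $\sigma^2\|F_{\mathbf i}\|_{\rm F}^2\le1$ for every $\mathbf i$, including the empty one.

Consider a block $\mathsf A\mathsf F^d$ starting at time $t$. Conditionally on $\mathcal G_t$, each vector $F_{\mathbf i}\bar A_ty_t$ is centered Gaussian, with mean squared norm $\sigma^2\|F_{\mathbf i}\|_{\rm F}^2\|y_t\|^2\le\|y_t\|^2$. For $d=0$, this allows $b_0=1$. For $d\ge1$, inequality (14) gives
$$\mathbb E\big[\|y_{t+d+1}\|^2\mid\mathcal G_t\big]\le\Big(\sum_{\mathbf i}\mathbb E\big[\|F_{\mathbf i}\bar A_ty_t\|^{2p}\mid\mathcal G_t\big]\Big)^{1/p}\le(L^dm_p)^{1/p}\|y_t\|^2 .$$
The classical inequality $\Gamma(p+\frac12)\le\sqrt{2\pi}\,(p/e)^p$ gives $m_p\le\sqrt2\,(2p/e)^p$. With $p=\ln(\sqrt2L^d)>1$, we obtain $(L^dm_p)^{1/p}\le2p\le d\mu$. Thus (8) holds with $b_d=d\mu$ for $d\ge1$.

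Let $z=\frac32+\mu^{1/4}$. Then $(z-1)^3/z=(z-\frac32)^2+\frac34-\frac1z\ge\sqrt\mu$. Using $\sqrt d\le d$,
$$\sum_{d\ge0}\sqrt{b_d}\,z^{-d-1}\le\frac1z+\frac{\sqrt\mu}{(z-1)^2}\le1,$$
and Lemma 2 applies.

*Lower bounds.* Let $a,\sigma>0$, let $c_1,\dots,c_L$ be unit vectors orthogonal to $e_1$, and take
$$F_i=a\,e_1c_i^T,\qquad \nu=\mathbb E\max_i(c_i^Tg)^2. \tag{17}$$
The moments $\chi_k=\mathbb E\|x_k\|^2$ satisfy $\chi_{k+1}=n\sigma^2\chi_k+a^2\,\mathbb E(c_{i_k}^Tx_k)^2$. For $k\ge1$ and all $i$, one has $c_i^Tx_k=c_i^T\bar A_{k-1}x_{k-1}$. Conditionally on $\mathcal G_{k-1}$, the vector $\bar A_{k-1}x_{k-1}$ has the law of $\sigma\|x_{k-1}\|g$. Selecting the vertex that maximizes $|c_i^Tx_k|$ therefore gives
$$\chi_{k+1}=n\sigma^2\chi_k+\nu a^2\sigma^2\chi_{k-1}.$$
Every deterministic vertex sequence gives the same recursion with $\nu$ replaced by $1$. Hence
$$\rho_{\rm d}=\varrho(1),\qquad\rho_{\rm c}\ge\varrho(\nu),\qquad \varrho(t)=\tfrac12\Big(n\sigma^2+\sqrt{n^2\sigma^4+4ta^2\sigma^2}\Big). \tag{18}$$
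As $\sigma\to0$ with $a\sigma$ fixed, $\varrho(\nu)/\varrho(1)\to\sqrt\nu$. Three choices of the $c_i$ complete the proof.

- The $2^q$ vectors with entries $\pm q^{-1/2}$ in positions $2,\dots,q+1$ give $\nu=\frac1q\mathbb E(\sum_{j\le q}|g_j|)^2\ge2q/\pi$.
- Increasingly fine nets of the unit sphere of $e_1^\perp$ give $\nu\to n-1$.
- The vectors $c_i=e_{i+1}$, with $n=L+1$, give $\nu=\nu_L:=\mathbb E\max_{i\le L}g_i^2$. It is classical that $\nu_L\sim2\ln L$. ∎

Theorems 1–3, together with $\kappa_{\rm I}\le\kappa_{\rm G}\le\kappa$, establish all entries of Table 1.

## 5. LMI-based design conditions

Consider the polytopic condition of Moussa and Peaucelle (2025, Corollary 1), written with a common matrix $X\succ0$ of size $n^2$ and a decay rate $\lambda>0$:
$$\begin{pmatrix}X&0&0\\0&-\lambda^2X&0\\0&0&0\end{pmatrix}\prec\big\{N^{(i)}(S,T)N_0^T\big\}^{\mathcal S},\qquad i=1,\dots,L, \tag{19}$$
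where
$$N^{(i)}(S,T)=\begin{pmatrix}-S\otimes I_n&0\\C_p^A(S\otimes I_n)&I_n\otimes(A^{(i)}S+B^{(i)}T)\\(A^{(i)}S+B^{(i)}T)\otimes I_n&-I_n\otimes S\end{pmatrix}.$$
For fixed $N_0\in\mathbb R^{3n^2\times2n^2}$ and $\lambda$, this is an LMI in $X$, $S$ and $T$.

**Corollary 1.** Let $\bar\kappa$ be any upper bound from Theorems 1–3 that applies to the noise of the system. If (19) holds with $S$ invertible and $\lambda\le1/\bar\kappa$, then $K=TS^{-1}$ gives $\rho_{\rm c}<1$.

*Proof.* For $\alpha\ne0$, the vector $\eta^T=(\alpha^TM_i,\ \alpha^T,\ \alpha^T(I_n\otimes F_i))$ satisfies $\eta^TN^{(i)}(S,T)=0$. Hence (19) implies $M_iXM_i^T\prec\lambda^2X$ for all $i$. By Proposition 1, $\rho_{\rm d}<\lambda$, and so $\rho_{\rm c}\le\bar\kappa\rho_{\rm d}<1$. ∎

Condition (19) is only sufficient for $\rho_{\rm d}<\lambda$, so its conservatism might conceivably supply the margin by itself. The next theorem shows that it does not. For i.i.d. Gaussian entries and unrestricted $N_0$, the requirement of Corollary 1 is asymptotically optimal, both as a function of $n$ alone and as a function of $L$ alone.

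**Theorem 4.** Let the noise have i.i.d. entries $\mathcal N(0,\sigma^2)$, and let $A^{(i)}=F_i$ be given by (17). For every $\lambda>\rho_{\rm d}$, condition (19) holds with $S=I_n$, $T=0$, and some $X\succ0$ and $N_0$.

Consequently, there is a system with such noise, and a solution of (19) whose gain gives $\rho_{\rm c}>1$, in each of the following cases:

(a) the dimension $n\ge2$ is prescribed and $\lambda>(n-1)^{-1/2}$;

(b) the number of vertices $L\ge2$ is prescribed and $\lambda>\nu_L^{-1/2}$, where $\nu_L\sim2\ln L$.

*Proof.* Write $\eta=(\mathrm{vec}\,U,\mathrm{vec}\,Q,\mathrm{vec}\,\Pi)$ with $U,Q,\Pi\in\mathbb R^{n\times n}$, and set $W_i=\mathcal C(Q)+\Pi F_i$. Then
$$N^{(i)}(I_n,0)^T\eta=\big(\mathrm{vec}(W_i-U),\ \mathrm{vec}(F_i^TQ-\Pi)\big). \tag{20}$$
Replacing $(F_i,\mathcal C,U,\Pi)$ by $(\lambda^{-1/2}F_i,\lambda^{-1}\mathcal C,\lambda^{-1}U,\lambda^{-1/2}\Pi)$ only rescales the two components of (20). Since $N_0$ is free, we may therefore assume $\lambda=1$. By (18), the hypothesis then reads $r:=\sigma^2(n+a^2)<1$.

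Let $\tau=\mathrm{tr}\,Q$, and define the quadratic forms
$$X_0(Q)=\tau^2+\frac{a^2}{\sigma^2}Q_{11}^2,\qquad Y_0(Q,\Pi)=\tau^2+\frac{\|\Pi e_1\|^2}{\sigma^2}.$$
Since $F_i^TQe_1=aQ_{11}c_i$, one has $Y_0(Q,F_i^TQ)=X_0(Q)$.

Moreover, $W_i=\sigma^2\tau I_n+a\Pi e_1c_i^T$. Thus $(W_i)_{11}=\sigma^2\tau$ and $\mathrm{tr}\,W_i=n\sigma^2\tau+a\,c_i^T\Pi e_1$. The Cauchy–Schwarz inequality gives
$$X_0(W_i)\le r\Big(n\sigma^2\tau^2+\frac{\|\Pi e_1\|^2}{\sigma^2}\Big)+a^2\sigma^2\tau^2\le rY_0(Q,\Pi).$$
It also gives $\|W_i\|_{\rm F}^2\le r'Y_0(Q,\Pi)$, with $r'=n\sigma^4+a^2\sigma^2$.

Choose $\epsilon,\delta>0$ with $r+\epsilon r'\le1$ and $\delta a^2<\epsilon$. Set $X(Q)=X_0(Q)+\epsilon\|Q\|_{\rm F}^2$ and $Y(Q,\Pi)=Y_0(Q,\Pi)+\delta\|\Pi\|_{\rm F}^2$. Then $X$ is positive definite, and
$$Y(Q,\Pi)-X(W_i)\ge\delta\|\Pi\|_{\rm F}^2,\qquad X(Q)-Y(Q,F_i^TQ)\ge(\epsilon-\delta a^2)\|Q\|_{\rm F}^2. \tag{21}$$

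Denote the associated symmetric bilinear forms by $X[\cdot,\cdot]$ and $Y[\cdot,\cdot]$. By (20), there is a matrix $N_0$, independent of $i$, such that
$$\eta^T\{N^{(i)}N_0^T\}^{\mathcal S}\eta=2X[U,U-W_i]+2Y\big[(Q,\Pi),(0,\Pi-F_i^TQ)\big].$$
Subtracting $X(U)-X(Q)$ and using the polarization identity leaves
$$X(U-W_i)+Y(0,\Pi-F_i^TQ)+\big[Y(Q,\Pi)-X(W_i)\big]+\big[X(Q)-Y(Q,F_i^TQ)\big].$$
By (21), all four terms are nonnegative. If their sum vanishes, then $\Pi=Q=0$, hence $W_i=0$ and $U=0$. This proves (19).

In cases (a) and (b), the last two choices in the proof of Theorem 3 give $\nu^{-1/2}<\lambda$. Fix $a\sigma$ strictly between these two numbers and take $\sigma$ small. Then (18) gives $\rho_{\rm d}<\lambda$ and $\rho_{\rm c}>1$. ∎

**Remark 4.** The margin concerns certificates that are functions of the covariance. A common quadratic function of the state, as in (5), needs no margin, but it can overestimate $\rho_{\rm c}$ by a factor $n$.

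## 6. Numerical example

The phenomenon already occurs in the setting of the polytopic example of Moussa and Peaucelle (2025). We take $n=2$, $B=(1,0)^T$, independent noise entries $\mathcal N(0,0.15)$, and their a priori choice $A_0=C_0=0$, which means
$$N_0=\begin{pmatrix}-I_4&0\\0&0\\0&-I_4\end{pmatrix}.$$
Consider the two vertices
$$A^{(1)}=\begin{pmatrix}0.8&0.4\\0&0\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}0.8&-0.4\\0&0\end{pmatrix}.$$
All computations below can be checked by hand.

### 6.1 Feasibility of the covariance condition

We claim that (19) holds with $\lambda=1$, $X=I_4$, $S=I_2$ and $T=0$. By (20), and after minimizing over $\Pi$, this amounts to the positive definiteness of
$$\|U\|_{\rm F}^2+\|Q\|_{\rm F}^2-0.3\,\mathrm{tr}U\,\mathrm{tr}Q-\tfrac12\|UF_i^T+F_i^TQ\|_{\rm F}^2 .$$
The last squared norm equals
$$\big(0.8(U_{11}+Q_{11})\pm0.4U_{12}\big)^2+\big(0.8U_{21}\pm0.4(U_{22}+Q_{11})\big)^2+0.8\,Q_{12}^2 .$$
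The variables $Q_{12}$ and $Q_{21}$ decouple and have positive coefficients. Minimizing over $U_{12}$ and $U_{21}$ leaves $\|v\|^2-v^THv$, where $v=(U_{11},U_{22},Q_{11},Q_{22})^T$ and
$$v^THv=0.3(v_1+v_2)(v_3+v_4)+\tfrac8{23}(v_1+v_3)^2+\tfrac2{17}(v_2+v_3)^2 .$$
The symmetric matrix $H$ has nonnegative entries and maps $(0.84,\,0.36,\,1,\,0.2)^T$ to $(0.82,\,0.34,\,0.98,\,0.18)^T$. Its spectral radius is therefore less than one, which proves the claim.

### 6.2 Divergence under a state-dependent parameter

Let $K=0$ be the gain just obtained. Under a deterministic vertex sequence, the two coordinates of $x_k$ are uncorrelated for $k\ge1$. Their second moments evolve with the matrix $\left(\begin{smallmatrix}0.79&0.31\\0.15&0.15\end{smallmatrix}\right)$, so $\rho_{\rm d}=0.47+\sqrt{0.1489}\approx0.856$.

Now select $A^{(1)}$ when $x_{k,1}x_{k,2}\ge0$, and $A^{(2)}$ otherwise. Given $x_k$, the two coordinates of $x_{k+1}$ are independent. The mean of the first has modulus $0.8|x_{k,1}|+0.4|x_{k,2}|$. The second has mean modulus $\sqrt{0.3/\pi}\,\|x_k\|\ge0.3\|x_k\|$. The vector $\zeta_k=\mathbb E\,(x_{k,1}^2,\ x_{k,2}^2,\ |x_{k,1}x_{k,2}|)^T$ therefore satisfies, entrywise,
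$$\zeta_{k+1}\ge\begin{pmatrix}0.79&0.31&0.64\\0.15&0.15&0\\0.24&0.12&0\end{pmatrix}\zeta_k .$$
This matrix maps $(1,\,0.175,\,0.26)^T$ to $(1.01065,\,0.17625,\,0.261)^T$. Since $\zeta_1$ has positive entries for $x_0\ne0$, we get $\rho_{\rm c}>1.003$, and $\mathbb E\|x_k\|^2\to\infty$ from every nonzero initial state.

This does not contradict Moussa and Peaucelle (2025), whose result concerns constant parameters. It shows that their certificate does not extend to state-dependent parameters without a margin, even when $X$ is common to all vertices.

## 7. Conclusion

Stability of the covariance recursion under all deterministic variations of a polytopic mean does not imply mean-square stability when that mean depends on the state. The worst-case loss was determined up to universal constants in terms of the dimension and the number of vertices. Its exact asymptotics in each of these parameters were obtained for three noise classes, and they give explicit decay rates for S-variable design.

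The exact values of the margins for finite $n$ and $L$ remain open, as does the joint dependence of $\kappa_{\rm G}$ on both parameters. Another direction is the tightening of SMPC chance constraints under state-dependent means.
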